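# Isomorphism of proof search spaces is decidable, and embedding is not, in polarized and intuitionistic propositional logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coinductive proof search treats the whole search space of a sequent as one mathematical object. Espírito Santo, Matthes and Pinto relate the intuitionistic calculi $\mathsf{LJT}$ and $\mathsf{LJQ}$ to the polarized calculus $\mathsf{LJP}$ by full embeddings of such spaces, found and verified by hand. We determine when the existence of such a map between two given sequents can be decided. Search spaces are read as AND/OR trees whose steps are focusing phases, distinct hypotheses give distinct steps, and maps must preserve steps. Once dead ends are pruned, the full embeddings are the isomorphisms. For propositional sequents of the three calculi, we prove that isomorphism is decidable in doubly exponential time, with or without pruning. The problem is 2EXPTIME-complete already for implicational sequents of order 3. For the same sequents, the existence of an embedding that need not be full is undecidable. The upper bound comes from viewing the multiplicities of hypotheses as a point of affine space. Isomorphism then becomes a descending chain of algebraic sets, whose length we bound with Bézout's inequality.

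## 1 Introduction and Motivation

In the coinductive approach to proof search of Espírito Santo, Matthes and Pinto [1, 2], a sequent determines a possibly infinite space of *solutions*. These are the runs of bottom-up search that never fail, and the finite ones are the proofs. In [1] the approach is developed for $\mathsf{LJP}$, a focused calculus for polarized intuitionistic logic, with two kinds of results. First, four questions about a single space are decided: whether it has a proof, finitely many proofs, a solution, or an infinite solution. Second, two particular translations, of $\mathsf{LJT}$ and $\mathsf{LJQ}$ into $\mathsf{LJP}$, are shown to be *full embeddings*: they put the solutions of a sequent in bijection with those of its translation.

The second kind of result is what makes $\mathsf{LJP}$ a framework for other calculi, but it is not covered by the algorithms of the first kind. This suggests the question we answer here. *Given two sequents, can one decide whether the search space of the first embeds, or embeds fully, in that of the second?*

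Both translations of [1] match the two searches phase by phase, and we ask for maps with that property. This corresponds to the strongest of the three levels of adequacy distinguished by Nigam and Miller [3], the one that concerns open derivations. For implicational logic, it amounts to asking whether two simple types have isomorphic posets of Böhm approximants (Proposition 2.1).

Our results are as follows. All sequents are propositional, and proofs are counted as proof terms, as in [1], not modulo the $\beta\eta$-laws of sums.

1. **Isomorphism is decidable.** For sequents of $\mathsf{LJP}$, $\mathsf{LJT}$ or $\mathsf{LJQ}$ of total size $n$, possibly from different calculi, isomorphism of search spaces is decidable in time $2^{2^{O(n\log n)}}$ (Theorem 4.3). One can also decide whether it holds throughout a family of contexts generated by finitely many blocks of hypotheses (Corollary 4.1).
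2. **It is 2EXPTIME-complete,** already for implicational sequents of order 3 (Theorem 5.1).
3. **Embeddability is undecidable.** It is $\Pi^0_1$-complete, again for implicational sequents of order 3 (Theorem 5.2).

Provability and finiteness are only PSPACE-complete for implicational logic [14, 15]. So comparing two search spaces is provably harder than answering those questions about one.

**Comparison with [1].** The algorithms of [1] stop exploring a branch when a sequent recurs with nothing new except duplicate declarations. Duplicates cannot be disregarded here, since they determine how many alternatives the search has. A single duplicate can destroy an isomorphism (Example 2.1), and the multiplicities of declarations are powerful enough to simulate counter machines.

We therefore keep the multiplicities and treat them as coordinates. Agreement of two spaces up to a given depth is then a Zariski-closed condition, so Hilbert's basis theorem shows that some finite depth suffices. The main technical result, Theorem 4.1, bounds that depth by a double exponential. It exploits the fact that proof search acts on multiplicities by translations.

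**Plan of the paper.** Section 2 recalls $\mathsf{LJP}$ and defines search trees and their embeddings. Section 3 represents search trees by counter systems with polynomial weights. Section 4 decides isomorphism for all such systems and draws the consequences. Section 5 proves the lower bounds. Section 6 concludes and discusses related work. The appendix contains a counting lemma and a variant in which forced steps are invisible.

## 2 Background on the system $\mathsf{LJP}$ and its search trees

**Formulas.** Following [1], the negative, composite negative, positive, left and right formulas are
$$N::=a^-\mid C\qquad C::={\uparrow}P\mid P\supset N\mid N_1\wedge N_2\qquad P::=a^+\mid{\downarrow}N\mid\bot\mid P_1\vee P_2$$
$$L::=a^+\mid N\qquad R::=a^-\mid P.$$
The letter $A$ stands for any formula. Put ${\Downarrow}N={\downarrow}N$ and ${\Downarrow}a^+=a^+$. A context $\Gamma$ is a finite set of declarations $x:L$ of distinct variables.

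**Proof system.** We write each rule as "conclusion $\leftarrow$ premises". Different choices of $x$ or $i$ give different rule applications. The *focusing rules* are:
$$\begin{array}{lcll}
\Gamma\vdash R&\leftarrow&\Gamma[N]\vdash R&\text{for }(x:N)\in\Gamma\\
\Gamma\vdash P&\leftarrow&\Gamma\vdash[P]\\
\Gamma\vdash[a^+]&\leftarrow&\text{none}&\text{for }(x:a^+)\in\Gamma\\
\Gamma\vdash[{\downarrow}N]&\leftarrow&\Gamma\Rightarrow N\\
\Gamma\vdash[P_1\vee P_2]&\leftarrow&\Gamma\vdash[P_i]&\text{for }i\in\{1,2\}\\
\Gamma[a^-]\vdash a^-&\leftarrow&\text{none}\\
\Gamma[{\uparrow}P]\vdash R&\leftarrow&\Gamma\mid P\Rightarrow R\\
\Gamma[P\supset N]\vdash R&\leftarrow&\Gamma\vdash[P]\ \text{ and }\ \Gamma[N]\vdash R\\
\Gamma[N_1\wedge N_2]\vdash R&\leftarrow&\Gamma[N_i]\vdash R&\text{for }i\in\{1,2\}
\end{array}$$
The *inversion rules*, whose conclusions we call *inversion sequents*, are:
$$\begin{array}{lcll}
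\Gamma\vdash C&\leftarrow&\Gamma\Rightarrow C\\
\Gamma\Rightarrow a^-&\leftarrow&\Gamma\vdash a^-\\
\Gamma\Rightarrow{\uparrow}P&\leftarrow&\Gamma\vdash P\\
\Gamma\Rightarrow P\supset N&\leftarrow&\Gamma\mid P\Rightarrow N\\
\Gamma\Rightarrow N_1\wedge N_2&\leftarrow&\Gamma\Rightarrow N_1\ \text{ and }\ \Gamma\Rightarrow N_2\\
\Gamma\mid{\Downarrow}L\Rightarrow A&\leftarrow&\Gamma,x:L\vdash A&x\text{ a fixed fresh name}\\
\Gamma\mid\bot\Rightarrow A&\leftarrow&\text{none}\\
\Gamma\mid P_1\vee P_2\Rightarrow A&\leftarrow&\Gamma\mid P_1\Rightarrow A\ \text{ and }\ \Gamma\mid P_2\Rightarrow A
\end{array}$$
Sequents $\Gamma\vdash R$ are *R-stable*. A *solution* is a possibly infinite derivation without open leaves, and a *proof* is a finite solution. The parity condition of [1] asks that an infinite branch focus on the context infinitely often. It holds automatically for derivations, since focusing on the succedent leads only to R-stable sequents with smaller succedents.

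**Steps.** A *step* of a sequent $\sigma$ is a finite derivation of $\sigma$ with open leaves, in which a rule is applied at the root, at every sequent that is not R-stable, and nowhere else. Its open leaves are its *premises*. Every sequent has finitely many steps, as the proof of Lemma 3.1 will show.

We take $\mathsf{LJT}$ and $\mathsf{LJQ}$ as defined in [1]. The role of R-stable sequents is played by $\Gamma\vdash R$ in $\mathsf{LJT}$ and by $\Gamma\Rightarrow A$ in $\mathsf{LJQ}$.

The lower bounds need only the implicational fragment of $\mathsf{LJT}$. There, $\Gamma\vdash a$ has one step for each declaration $x:A_1\supset\dots\supset A_m\supset a$ in $\Gamma$. If $A_i=B_1\supset\dots\supset B_j\supset b$, the $i$-th premise of that step is $\Gamma,y_1:B_1,\dots,y_j:B_j\vdash b$. Proofs are the long normal $\lambda$-terms. The same steps arise in $\mathsf{LJP}$ if atoms are negative and $A\supset B$ is read as ${\downarrow}A\supset B$.

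Atoms have *order* 0, and $A_1\supset\dots\supset A_m\supset a$ has order one more than the maximal order of the $A_i$. The order of $x_1:A_1,\dots,x_m:A_m\vdash a$ is the order of that formula.

**Definition 2.1 (Search trees).** The unordered tree $\mathcal T_{\mathrm{all}}(\sigma)$ has an OR node as root, with one AND child for each step of $\sigma$. Below that child hang the trees $\mathcal T_{\mathrm{all}}(\rho)$, one for each premise $\rho$ of the step. The pruned trees $\mathcal T_{\mathrm{sol}}(\sigma)$ and $\mathcal T_{\mathrm{prf}}(\sigma)$ are defined likewise, keeping only the steps whose premises all have a solution, respectively a proof. We let $\kappa$ range over $\{\mathrm{all},\mathrm{sol},\mathrm{prf}\}$.

Nodes carry no information beyond being OR or AND nodes. A solution is a subtree that contains the root, one child of each of its OR nodes, and all children of each of its AND nodes.

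**Definition 2.2 (Embeddings).** An *embedding* of search trees is an injective map on nodes that preserves the root and the child relation, and maps the children of each AND node *onto* the children of its image. An *isomorphism* is a bijective embedding.

An embedding maps solutions injectively to solutions, and preserves their finiteness or infinity. One checks on their defining clauses that the two translations of [1] induce isomorphisms of search trees.

The next proposition shows that isomorphism is the intended notion of full embedding, and that it can be stated without reference to AND/OR trees. An *approximant* is a finite set of AND nodes that contains the AND ancestors of its members and has no two members with the same parent. Approximants are thus the partial derivations, and we order them by inclusion.

**Proposition 2.1.**
1. For $\kappa=\mathrm{sol}$ (resp. $\mathrm{prf}$), an embedding is surjective on solutions (resp. proofs) iff it is an isomorphism.
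2. For $\kappa\in\{\mathrm{sol},\mathrm{prf}\}$, two search trees are isomorphic iff their posets of approximants are.
3. For every $\kappa$, two search trees that embed in each other are isomorphic.

*Proof.* (1) Unless the target tree is a single node, each of its nodes lies on a solution (resp. proof). So surjectivity on these gives surjectivity on nodes. The converse is clear.

(2) We recover the tree from the poset. AND nodes correspond to the approximants with exactly one lower cover, and inclusion between these is the ancestor relation. Two distinct AND nodes with the same AND ancestors have the same parent iff no approximant contains both. This recovers all OR nodes that have a child, and in a pruned tree only the root can lack one.

(3) Embeddings preserve levels, and each level is finite. So injections in both directions are bijections. ∎

**Example 2.1.** Consider
$$\begin{aligned}
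\sigma&=\bigl(f:(a\supset b\supset c)\supset c,\ g:a\supset c,\ h:b\supset c,\ x:a,\ y:b\vdash c\bigr),\\
\tau&=\bigl(f:(a\supset c)\supset c,\ g:a\supset c,\ h:a\supset c,\ x:a\vdash c\bigr).
\end{aligned}$$
After $i$ uses of $f$, either search has three steps. One uses $f$ again. Each of the other two has one premise, which can be closed in exactly $i+1$ ways. So the trees are isomorphic, although the binding structures differ.

The isomorphism rests on an invariant of the search from $\sigma$: there are always as many declarations of $a$ as of $b$. If we add a duplicate $y':b$ to $\sigma$, the tree of $\tau$ still embeds, but the trees are no longer isomorphic.

## 3 Algebraic approach to the comparison of search trees – part I

This section replaces sequents by finite control together with counters.

### 3.1 Polynomial systems

**Definition 3.1.** A *polynomial system* of dimension $k\ge1$ has a finite set $Q$ of labelled states, and for each $q\in Q$ a finite set $E(q)$ of edges. An edge $e$ has a *weight* $p_e\in\mathbb Z[x_1,\dots,x_k]$, an *update* $v_e\in\mathbb Z^k$ and a *target* $q_e\in Q$. The *width* $w\geq1$ is a common bound on $|Q|$, the numbers $|E(q)|$, the degrees of the weights, and the norms $\|v_e\|_\infty$.

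At a configuration $(q,\mathbf n)\in Q\times\mathbb Z^k$, an edge $e\in E(q)$ is *live* if $p_e(\mathbf n)>0$. It then leads to $(q_e,\mathbf n+v_e)$. A configuration is *admissible* if no edge has negative weight at any configuration reachable from it along live edges.

For an admissible configuration, $T(q,\mathbf n)$ is the unordered tree whose root bears the label of $q$ and has $p_e(\mathbf n)$ copies of $T(q_e,\mathbf n+v_e)$ below it, for each live edge $e$.

Write $T\cong_0T'$ for all trees. Write $T\cong_{h+1}T'$ if the roots have the same label and some bijection between the immediate subtrees relates them by $\cong_h$. Our trees are finitely branching, so by König's lemma $T\cong T'$ iff $T\cong_hT'$ for all $h$.

### 3.2 Representation of search trees

**Lemma 3.1 (Representation).** Let $\sigma$ be a sequent of size $n$ of $\mathsf{LJP}$, $\mathsf{LJT}$ or $\mathsf{LJQ}$. For each $\kappa$, one can compute in time $2^{O(n)}$ a polynomial system of dimension at most $n$ and width $2^{O(n)}$, with an admissible configuration whose tree is $\mathcal T_\kappa(\sigma)$.

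*Proof.* We treat $\mathsf{LJP}$ first. Let $\Lambda$ be the set of left subformulas of $\sigma$. Every context met in the search is described, up to names, by its vector of multiplicities $\mathbf n\in\mathbb N^\Lambda$. (If $\Lambda$ is empty, use one idle counter.) Every R-stable sequent met has a subformula of $\sigma$ as succedent.

The *shape* of a step is obtained by erasing the context of its root and replacing each chosen variable by its formula. We make three observations.

(a) An inversion sequent is the conclusion of exactly one rule application, whose premises are inversion sequents or R-stable. Hence all choices in a step precede inversion, and all variables are chosen from the context of the root. There is at most one choice of focus, followed by at most one choice for each position of the focused formula. So there are $2^{O(n)}$ shapes.

(b) Consider a rule whose conclusion is not R-stable. It has an R-stable premise, or decreases the total size of the formulas outside the context, or is the rule for $\Gamma\vdash C$, which is followed by a decreasing rule. So a step has height $O(n)$ and $2^{O(n)}$ premises. The shape $\theta$ determines the succedent $R_{\theta,i}$ of the $i$-th premise and the vector $v_{\theta,i}$ of declarations added there. The entries of this vector are $O(n)$.

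(c) By (a), the number of steps of shape $\theta$ in a context with multiplicities $\mathbf n$ is the monomial $p_\theta(\mathbf n)=\prod n_L$. It has one factor for each choice in $\theta$ of a variable, of formula $L$, so its degree is $O(n)$.

Associate with $\Gamma\vdash R$ the pair $(U,R)$, where $U\subseteq\Lambda$ is the set of formulas declared in $\Gamma$. This pair determines which shapes are available and the pairs associated with their premises. The provable and the solvable R-stable sequents are the least and the greatest fixed point of the operator "has a step with all premises in the given set". So both depend only on $(U,R)$ and can be computed on the $2^{O(n)}$ pairs.

The system has a state $(U,R)$ labelled OR for each pair. It has a state $(U,R,\theta)$ labelled AND for each available shape $\theta$ that is not pruned under $\kappa$. An edge of weight $p_\theta$ and update $0$ goes from $(U,R)$ to $(U,R,\theta)$. For each premise $i$, an edge of weight $1$ and update $v_{\theta,i}$ goes from $(U,R,\theta)$ to $(U\cup\operatorname{supp}v_{\theta,i},R_{\theta,i})$. If $\sigma$ is not R-stable, we add states of the same kinds for its first step.

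Counters remain nonnegative, so the initial configuration is admissible. By (c), its tree is $\mathcal T_\kappa(\sigma)$.

In $\mathsf{LJT}$ and $\mathsf{LJQ}$, too, a step consists of one focusing phase in the context of the root, followed by deterministic inversions that add subformulas to the context. So the conclusions of (a)–(c) hold there, and the construction is the same. ∎

## 4 Algebraic approach to the comparison of search trees – part II

We now decide isomorphism for all polynomial systems. Two systems can be merged by disjoint union, padding with idle counters. So we compare two configurations of one system, of dimension $k$ and width $w$.

### 4.1 Isomorphism as an algebraic condition

A *matching* of states $q,r$ is a family $(I_b,J_b)_b$, where the $I_b$ are pairwise disjoint nonempty subsets of $E(q)$ and the $J_b$ are pairwise disjoint nonempty subsets of $E(r)$.

We define sets $Z_h(q,r)\subseteq\mathbb C^{2k}$. Put $Z_0(q,r)=\mathbb C^{2k}$. Let $(x,y)\in Z_{h+1}(q,r)$ iff $q$ and $r$ have the same label and, for some matching:

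- (i) $p_e(x)=0$ for all $e\in E(q)\setminus\bigcup_bI_b$, and $p_f(y)=0$ for all $f\in E(r)\setminus\bigcup_bJ_b$;
- (ii) $\sum_{e\in I_b}p_e(x)=\sum_{f\in J_b}p_f(y)$ for all $b$;
- (iii) $(x+v_e,\,y+v_f)\in Z_h(q_e,q_f)$ for all $b$ and all $(e,f)\in I_b\times J_b$.

**Lemma 4.1.** For admissible configurations, $T(q,\mathbf n)\cong_hT(r,\mathbf m)$ iff $(\mathbf n,\mathbf m)\in Z_h(q,r)$.

*Proof.* By induction on $h$, the case $h=0$ being trivial. Live edges lead to admissible configurations, and all other edges have weight zero.

Suppose the trees are related by $\cong_{h+1}$. Group the live edges on both sides by the $\cong_h$-class of the subtree they produce. Each class that occurs has the same positive total weight on both sides. This gives a matching satisfying (i) and (ii), and (iii) follows from the induction hypothesis.

Conversely, take a matching satisfying (i)–(iii). By (i), every live edge belongs to a block. By (ii), $I_b$ and $J_b$ produce equally many subtrees. By (iii), applied to live edges only, and the induction hypothesis, each subtree produced by $I_b$ is $\cong_h$ to each subtree produced by $J_b$. Any bijections within the blocks therefore witness $\cong_{h+1}$. ∎

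This definition uses no disequations, and it changes the point $(x,y)$ only by translations. These are the two facts needed next.

### 4.2 Stabilization

"Closed" means Zariski-closed, and irreducible sets are nonempty. The following consequence of Bézout's inequality is proved in Appendix A.1.

**Lemma 4.2.** A finite union of intersections of zero sets of $M$ given polynomials, of degree at most $D$ in $d$ variables, has at most $(MD+1)^d$ irreducible components.

**Theorem 4.1 (Stabilization).** Let $d,D,c\ge1$. Let $S$ be a finite set, and $G$ a finite set of polynomials in $d$ variables of degree at most $D$. For each $s\in S$, let $\Phi_s$ be built by finite, possibly empty, conjunctions and disjunctions from conditions
$$g(z)=0\quad(g\in G)\qquad\text{and}\qquad z+u\in Z(s')\quad(s'\in S,\ u\in\mathbb Z^d,\ \|u\|_\infty\le c).$$
Put $Z_0(s)=\mathbb C^d$, and let $Z_{h+1}(s)$ be the set of points satisfying $\Phi_s$ when $Z$ is read as $Z_h$. Suppose
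$$K\ge\max(|S|,\ |G|D+1,\ 2c+1)\qquad\text{and}\qquad B=K^{(5d^2)^d}.$$
Then $Z_h(s)=Z_B(s)$ for all $h\ge B$ and all $s$.

*Proof.* By induction, the sets $Z_h(s)$ are closed and decrease with $h$. Moreover, $Z_h(s)$ is a finite union of intersections of zero sets of the polynomials $g(z+u)$, with $g\in G$, $u\in\mathbb Z^d$ and $\|u\|_\infty\le ch$. By Lemma 4.2, it has at most
$$C(h)=\bigl(|G|\,D\,(2ch+1)^d+1\bigr)^d$$
irreducible components.

For an irreducible closed set $W$, define the *rank* $\operatorname{rk}(s,W)$ as the least $h$ with $W\not\subseteq Z_h(s)$, or $\infty$ if there is none. Ranks are at least 1.

*Ranks have no gaps.* An irreducible set lies in a finite union of closed sets iff it lies in one of them. Hence $W\subseteq Z_{h+1}(s)$ iff $\Phi_s$ is true when its conditions are read as "$g$ vanishes on $W$" and "$W+u\subseteq Z_h(s')$".

Suppose $\operatorname{rk}(s,W)=h+1$ with $h\ge1$. Then this Boolean expression is true with $Z_{h-1}$ and false with $Z_h$. So one of its conditions changes value, which means that $\operatorname{rk}(s',W+u)=h$ for some $s'$ and $u$. Translation preserves irreducibility and dimension. Therefore, if a finite rank $t$ is attained in dimension $j$, all of $1,\dots,t$ are attained in dimension $j$.

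*Descent on the dimension.* Let $B_j$ be the supremum of the finite ranks of pairs $(s,W)$ with $\dim W\ge j$. Thus $B_{d+1}=0$. Assume that $H=B_{j+1}$ is finite, and consider a pair with
$$\dim W=j\qquad\text{and}\qquad H<\operatorname{rk}(s,W)<\infty.$$
Then $W\subseteq Z_H(s)$, so $W$ lies in an irreducible component $W'$ of $Z_H(s)$. We have
$$H<\operatorname{rk}(s,W')\le\operatorname{rk}(s,W)<\infty.$$
By the definition of $H$, this forces $\dim W'\le j$. Hence $W=W'$, and $W$ is itself a component of $Z_H(s)$.

There are consequently at most $|S|\,C(H)$ such pairs. If one of them has rank $t$, the absence of gaps supplies such a pair for each rank $H+1,\dots,t$. It follows that
$$B_j\le H+|S|\,C(H).$$
For $j=d$ we get $B_d\le|S|\le K$, since $Z_0(s)$ has just one component.

*Solving the recurrence.* If $B_{j+1}\le\beta$ with $\beta\ge K$, then $2cB_{j+1}+1\le\beta^2$. Hence
$$B_j\le\beta+\beta\cdot\beta^{(2d+1)d}\le\beta^{2d^2+d+2}\le\beta^{5d^2}.$$
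After $d$ iterations, $B_0\le B$. A point is an irreducible closed set, so a point of $Z_B(s)$ has infinite rank. It therefore belongs to every $Z_h(s)$. ∎

### 4.3 Deciding isomorphism

**Theorem 4.2 (Generic decidability).** In a polynomial system of dimension $k$ and width $w$, two admissible configurations have isomorphic trees iff their trees are related by $\cong_B$, where
$$B=2^{\,6w\,(20k^2)^{2k}}.$$
Given that the configurations are admissible, this is decidable in time $2^{w(2k)^{O(k)}}$ times a polynomial in the bit size of the input.

*Proof.* The sets of Section 4.1 have the form required by Theorem 4.1, with $S=Q\times Q$, $d=2k$ and $D=c=w$. For $G$ take the polynomials
$$\sum_{e\in I}p_e(x)-\sum_{f\in J}p_f(y)\qquad(I\subseteq E(q),\ J\subseteq E(r),\ q,r\in Q).$$
There are at most $w^24^w$ of them, so $K=2^{6w}$ suffices. The first claim now follows from Lemma 4.1 and König's lemma.

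At most $2w(2wB+1)^k$ configurations are reachable from the two given ones along at most $B$ live edges. For $h=0,\dots,B$, compute $\cong_h$ on those reachable along at most $B-h$ edges. The $\cong_{h+1}$-class of a configuration is determined by its label and by the total weight of its live edges into each $\cong_h$-class. All numbers involved have bit size polynomial in the input size, $w$ and $\log B$. This gives the time bound. ∎

**Theorem 4.3 (Deciding isomorphism of search trees).** Let $\sigma$ and $\tau$ be sequents of total size $n$, each belonging to $\mathsf{LJP}$, $\mathsf{LJT}$ or $\mathsf{LJQ}$. For each $\kappa$, whether $\mathcal T_\kappa(\sigma)\cong\mathcal T_\kappa(\tau)$ is decidable in time $2^{2^{O(n\log n)}}$. If the trees are isomorphic, there is a computable isomorphism.

*Proof.* Apply Theorem 4.2 to the systems of Lemma 3.1, for which $k\le n$ and $w=2^{O(n)}$. To compute an isomorphism, proceed downwards from the roots. At each pair of corresponding nodes, use Theorem 4.2 to find a bijection between their children that pairs isomorphic subtrees. ∎

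By Proposition 2.1, this decides the existence of a full embedding between pruned trees. It also decides isomorphism of their posets of approximants, and mutual embeddability of search trees.

The proof of Lemma 3.1 works equally if each single rule application counts as a step, or if nodes are labelled by succedents or shapes. Appendix A.2 treats a coarser variant.

### 4.4 Further instances of the generic theorem

Adequacy of an encoding is usually wanted in all contexts of a certain form. For lists $\Delta_1,\dots,\Delta_m$ of formulas allowed in contexts and $t\in\mathbb N^m$, let $\sigma+t\Delta$ be $\sigma$ with $t_i$ fresh copies of each $\Delta_i$ added to its context.

**Corollary 4.1 (Isomorphism in all contexts).** Given $\sigma,\tau,\kappa$ as above and pairs of lists $(\Delta_i,\Delta'_i)_{1\le i\le m}$, one can decide in doubly exponential time whether
$$\mathcal T_\kappa(\sigma+t\Delta)\cong\mathcal T_\kappa(\tau+t\Delta')\quad\text{for all }t\in\mathbb N^m.$$

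*Proof.* In Lemma 3.1, include the subformulas of the lists in $\Lambda$, and provide a root state for $\sigma$ for every set $U$ of declared formulas. Add states $o_U$, all with one new label. From $o_U$, one edge goes to the root state for $U$. For each $i$, a path of two edges goes from $o_U$, through a state labelled $i$, to $o_{U'}$. This path adds $\Delta_i$ to the counters, and $U'$ is $U$ enlarged by $\Delta_i$. All new edges have weight 1.

Do the same for $\tau$ and the $\Delta_i'$. The labels force the matching of the new nodes. So the two resulting trees are isomorphic iff all the stated isomorphisms hold, and Theorem 4.2 applies. ∎

Theorem 4.2 also allows negative updates, which gives an application outside logic. Consider a labelled Petri net in which transition $t$ consumes $\alpha_t\in\mathbb N^k$ and produces $\beta_t\in\mathbb N^k$. Under *mass-action* rates, $t$ fires at a marking $\mathbf n$ with rate
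$$\gamma_t\prod_{j=1}^k n_j(n_j-1)\cdots(n_j-\alpha_{t,j}+1),$$
where $\gamma_t$ is a positive rational. A *Markovian bisimulation* is an equivalence on markings such that equivalent markings have the same total rate into each class under each label.

**Corollary 4.2.** For such nets, with $\alpha_t$ and $\beta_t$ written in unary, Markovian bisimilarity of two markings is decidable in doubly exponential time.

*Proof.* Scale the $\gamma_t$ by a common denominator. Take a state $q$, and for each transition $t$ a state $q_t$ with the label of $t$. An edge from $q$ to $q_t$ has the rate of $t$ as weight and update $0$. An edge back to $q$ has weight 1 and update $\beta_t-\alpha_t$.

On $\mathbb N^k$, a rate is nonnegative, and positive only when its transition is enabled. So every $(q,\mathbf n)$ with $\mathbf n\in\mathbb N^k$ is admissible. Isomorphism of the trees is a Markovian bisimulation. Conversely, a Markovian bisimulation implies $\cong_h$ for all $h$, by induction. Apply Theorem 4.2. ∎

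## 5 Applications to implicational intuitionistic logic: lower bounds

Both lower bounds come from one construction. It expresses equality tests through isomorphism, and order tests through embedding.

### 5.1 Equation systems and their translation into sequents

An *equation system* of dimension $k$ defines finitely many predicates $X_s$ on $\mathbb Z^k$. Each $X_s(z)$ is defined by one clause of the form
$$\mathsf{true},\qquad\mathsf{false},\qquad X_t(z)\wedge X_u(z),\qquad X_t(z)\vee X_u(z),\qquad X_t(z\pm e_j),$$
or by a test. Here $e_j$ is the $j$-th unit vector. In an *equality system* the tests are $z_j=0$. In an *order system* they are $z_j\le0$ and $z_j\ge0$.

We take the greatest solution. It is the intersection of the iterates $X^h_s$ obtained by starting from $X^0_s=\mathsf{true}$. Compound clauses can be split using auxiliary predicates.

**Lemma 5.1 (Translation).** From an equation system one can compute in polynomial time an implicational context $\Gamma$ of formulas of order at most 2, and atoms $l_s,r_s$, such that for every $\kappa$:

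1. for an equality system, $X_s(0)$ holds iff $\mathcal T_\kappa(\Gamma\vdash l_s)\cong\mathcal T_\kappa(\Gamma\vdash r_s)$;
2. for an order system, $X_s(0)$ holds iff $\mathcal T_\kappa(\Gamma\vdash l_s)$ embeds in $\mathcal T_\kappa(\Gamma\vdash r_s)$.

*Proof.* Use atoms $l_s,r_s$ for each predicate and $a_j,b_j$ for each coordinate. The context $\Gamma$ declares every atom twice. According to the clause for $X_s$, it also declares the following formulas.

| clause for $X_s(z)$ | formulas with target $l_s$ | formulas with target $r_s$ |
|---|---|---|
| $\mathsf{true}$ | none | none |
| $\mathsf{false}$ | $l_s$ | none |
| $X_t(z)\wedge X_u(z)$ | $l_t\supset l_s$ and $l_u\supset l_u\supset l_s$ | $r_t\supset r_s$ and $r_u\supset r_u\supset r_s$ |
| $X_t(z)\vee X_u(z)$, equality system | $l_t\supset l_u\supset l_s$ and $r_t\supset r_u\supset l_s$ | $l_t\supset r_u\supset r_s$ and $r_t\supset l_u\supset r_s$ |
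| $X_t(z)\vee X_u(z)$, order system | $l_t\supset l_u\supset l_s$ | $l_t\supset r_u\supset r_s$ and $r_t\supset l_u\supset r_s$ |
| $X_t(z+e_j)$ | $(a_j\supset l_t)\supset l_s$ | $(a_j\supset r_t)\supset r_s$ |
| $X_t(z-e_j)$ | $(b_j\supset l_t)\supset l_s$ | $(b_j\supset r_t)\supset r_s$ |
| $z_j=0$ or $z_j\le0$ | $a_j\supset l_s$ | $b_j\supset r_s$ |
| $z_j\ge0$ | $b_j\supset l_s$ | $a_j\supset r_s$ |

Every sequent met in the search is provable, since its succedent is declared. So $\kappa$ is irrelevant.

Every context met has the form $\Gamma_{\alpha,\beta}$, extending $\Gamma$ by $\alpha_j$ declarations of $a_j$ and $\beta_j$ declarations of $b_j$, for each $j$. It represents the point $z=\alpha-\beta$. Let $\mathsf L_s$ and $\mathsf R_s$ be the trees of $\Gamma_{\alpha,\beta}\vdash l_s$ and $\Gamma_{\alpha,\beta}\vdash r_s$.

Define preorders $\preceq_h$ on search trees, with $\preceq_0$ relating all pairs. Put $T\preceq_{h+1}T'$ if there is a map from the steps at the root of $T$ to those at the root of $T'$, such that the premises of each step correspond bijectively to those of its image, with their trees related by $\preceq_h$. The map must be bijective in case 1 and injective in case 2. By König's lemma, the intersection of these preorders is isomorphism in case 1 and embeddability in case 2.

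Let $Y^h_s(\alpha,\beta)$ say that $\mathsf L_s\preceq_h\mathsf R_s$. We compute $Y^{h+1}_s$ from $Y^h$. Steps can only be matched with steps that have equally many premises. In particular, steps without premises are matched among themselves, and this is possible except for the clause $\mathsf{false}$.

*Constants.* $Y^{h+1}_s$ has the value of the constant.

*Conjunction.* Each side has one step with one premise and one step with two. Hence $Y_s^{h+1}$ iff $Y_t^h$ and $Y_u^h$.

*Shifts.* Each side has one step with one premise, and both add the same declaration. Hence $Y^{h+1}_s(\alpha,\beta)$ is $Y^h_t(\alpha+e_j,\beta)$, respectively $Y^h_t(\alpha,\beta+e_j)$.

*Disjunction.* The step with premises $[\mathsf L_t,\mathsf L_u]$ must be matched with $[\mathsf L_t,\mathsf R_u]$ or with $[\mathsf R_t,\mathsf L_u]$. In the first case, either $\mathsf L_u\preceq_h\mathsf R_u$ directly, or the premises are matched crosswise and $\mathsf L_u\preceq_h\mathsf L_t\preceq_h\mathsf R_u$. Either way $Y^h_u$ holds. The second case gives $Y^h_t$ symmetrically.

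Conversely, $Y_u^h$ permits the first match and $Y_t^h$ the second. For an equality system we must also match the remaining step $[\mathsf R_t,\mathsf R_u]$ with the remaining step on the right. This is possible because $\preceq_h$ is then symmetric. Hence $Y_s^{h+1}$ iff $Y_t^h$ or $Y_u^h$.

*Tests.* The tree of $a_j$ consists of $2+\alpha_j$ steps without premises, and that of $b_j$ of $2+\beta_j$ such steps. So $Y^1_s$ is true, and for $h\ge2$, $Y^h_s$ is the value of the test at $\alpha-\beta$.

Thus the $Y^h$ obey the same recursion as the $X^h$, except that tests take effect one round later. By induction on $h$,
$$Y_s^{h+1}(\alpha,\beta)\ \Longrightarrow\ X_s^h(\alpha-\beta)\ \Longrightarrow\ Y_s^h(\alpha,\beta).$$
Intersecting over $h$ at $\alpha=\beta=0$ proves both claims. ∎

### 5.2 Isomorphism

An *alternating vector addition system with states* has finitely many states and $k$ counters over $\mathbb N$. A unary rule changes the state and adds an integer vector, provided the result is nonnegative. A fork rule $q\to q_1\wedge q_2$ passes a copy of the counters to each of $q_1$ and $q_2$.

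*State reachability* asks whether some finite tree of rule applications has root $(q_0,0)$ and state $q_f$ at all its leaves. Courtois and Schmitz [4] proved this problem 2EXPTIME-complete.

We may assume that every unary rule adds some $\pm e_j$. Indeed, updates written in binary are handled with one counter for each binary digit of each coordinate, and with rules that exchange one token of value $2^{i+1}$ for two of value $2^i$ in either direction. Updates are then split using intermediate states, and a zero update becomes a fork with two equal targets.

**Theorem 5.1 (Complexity of isomorphism).** For each $\kappa$, isomorphism of search trees is 2EXPTIME-complete, already for implicational sequents of order at most 3.

*Proof.* The upper bound is Theorem 4.3. For hardness, define an equality system with $X_{q_f}(z)=\mathsf{false}$. For $q\ne q_f$, let $X_q(z)$ be the conjunction, over the rules leaving $q$, of
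$$\begin{array}{ll}
X_{q'}(z+e_j)&\text{for an increment with target }q',\\
z_j=0\ \vee\ X_{q'}(z-e_j)&\text{for a decrement with target }q',\\
X_{q_1}(z)\vee X_{q_2}(z)&\text{for a fork }q\to q_1\wedge q_2.
\end{array}$$
The complement of the greatest solution is the least solution of the dual clauses. On $\mathbb N^k$, the dual clauses never lead to a negative coordinate, because a decrement is guarded by $z_j\ne0$. There they are exactly the inductive definition of the configurations having a finite tree with all leaves in state $q_f$.

So $X_{q_0}(0)$ holds iff state reachability fails. Conclude by Lemma 5.1(1) and the closure of 2EXPTIME under complement. ∎

### 5.3 Embedding

**Theorem 5.2 (Undecidability of embedding).** For each $\kappa$, the existence of an embedding of $\mathcal T_\kappa(\sigma)$ in $\mathcal T_\kappa(\tau)$ is $\Pi^0_1$-complete. Hardness holds for implicational sequents of order at most 3 with a common context, to which the search adds only declarations of four fixed atoms.

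*Proof.* By König's lemma, an embedding exists iff one exists up to every finite depth. Each of these finite problems is decidable by Lemma 3.1, which gives membership in $\Pi^0_1$.

For hardness, we use the $\Pi^0_1$-completeness of non-halting for deterministic two-counter machines started with empty counters [6]. Define an order system of dimension 2 as follows. For the halting state, put $X_q(z)=\mathsf{false}$. If $q$ increments counter $j$ and goes to $q'$, put $X_q(z)=X_{q'}(z+e_j)$. If $q$ goes to $q'$ when counter $j$ is zero, and otherwise decrements it and goes to $q''$, put
$$X_q(z)=\bigl(z_j\le0\wedge X_{q'}(z)\bigr)\vee X'_q(z-e_j),\qquad X'_q(z)=\bigl(z_j\ge0\wedge X_{q''}(z)\bigr).$$

For $z\in\mathbb N^2$, exactly one of the two guards holds. So the clause for a non-halting state $q$ reduces to the predicate at the successor configuration. In the greatest solution, therefore, $X_q(z)$ holds iff the run from $(q,z)$ is infinite. Apply Lemma 5.1(2). The search adds only declarations of $a_1,b_1,a_2,b_2$. ∎

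Order 3 is where both problems become hard. For implicational sequents of order at most 2 the context never changes, so each subtree rooted at an OR node is determined by an atom. Pruning is then a fixed point computation on atoms. Isomorphism and embeddability are greatest fixed points on pairs of atoms, computable in polynomial time by repeated bipartite matching.

## 6 Final remarks

**On the contribution.** For the propositional calculi of [1], the existence of a step-preserving full embedding between two sequents can be decided, and we have determined the exact complexity of doing so. Without fullness no algorithm exists. By Proposition 2.1, one can decide whether each of two search trees embeds in the other, although one cannot decide either direction separately.

**Discussion.** The two outcomes have a common explanation. An isomorphism compares numbers of alternatives by equations, and these define closed sets. An embedding compares them by inequalities, which can express that a counter is nonzero as well as that it is zero.

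Theorem 4.1 uses two properties of translations. They preserve dimension, which drives the descent. They also commute, so that only polynomially many translates of each equation occur within $h$ rounds. The second property makes each stage of the descent cost a polynomial rather than an exponential, and so keeps the bound elementary.

**On related work.** Earlier algorithms for search spaces concern one sequent at a time: provability [14], finiteness and counting [2, 15, 16], the problems on solutions in [1], and unique inhabitation with sums [17]. We know of no earlier decision procedure for isomorphism of the search trees of two sequents. Isomorphism of implicational types [18] is a strictly finer relation, as Example 2.1 shows. A coarser, topological comparison of the infinite behaviours of finite word automata was decided by Head [19].

Deciding equivalence through Hilbert's basis theorem is an established method. Benedikt, Duff, Sharad and Worrell [10] use it for polynomial automata, whose zeroness problem is Ackermann-complete. They also use the vanishing of a polynomial to detect an illegal decrement. Counting the components of a descending chain dimension by dimension goes back to Novikov and Yakovenko [9]. Our descent is also modelled on Rackoff's induction [7], as explained through descending chains by Lazić and Schmitz [8]. Theorem 4.1 combines these ideas in a setting with both unions and intersections, and obtains a doubly exponential bound for translations.

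The disjunction gadget for isomorphism in Lemma 5.1 is the standard one for trees [11]. The representation of machine states by atoms in formulas of order 3 follows [13]. Corollary 4.2 contrasts with Jančar's theorem that ordinary bisimilarity of Petri nets is undecidable [12]. Structural sufficient conditions for Markovian bisimilarity of reaction networks are given in [20].

**On future work.** Our lower bounds concern $\mathsf{LJT}$ and $\mathsf{LJP}$, and we have not determined the exact complexity for $\mathsf{LJQ}$. First-order fragments with eigenvariables need a further idea, since their contexts are no longer described by a fixed number of counters.

## A Appendix with some more technical details

### A.1 On the number of components in Section 4.2

We use Bézout's inequality [5] in the following form. Let $W\subseteq\mathbb C^d$ be irreducible and closed, and let $g$ be a polynomial of degree at most $D$ that does not vanish on $W$. Then the degrees of the irreducible components of $W\cap\{g=0\}$ sum to at most $D\deg W$. Degrees of irreducible sets are positive integers, and $\deg\mathbb C^d=1$.

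*Proof of Lemma 4.2.* Put $F_0=\{\mathbb C^d\}$. Let $F_{i+1}$ consist of the components of the sets $W\cap\{g=0\}$, where $W\in F_i$ and $g$ is one of the $M$ polynomials that does not vanish on $W$. Members of $F_i$ have dimension at most $d-i$, so $F_{d+1}$ is empty. By Bézout's inequality, the degrees of the members of $F_i$ sum to at most $(MD)^i$. Hence $F=\bigcup_iF_i$ has at most $(MD+1)^d$ members.

Let $X$ be the common zero set of some of the polynomials, and let $Y$ be a component of $X$. Start with $W=\mathbb C^d$. While $W\not\subseteq X$, choose an equation $g$ of $X$ that does not vanish on $W$, and replace $W$ by a component of $W\cap\{g=0\}$ containing $Y$. The dimension drops each time, so we end with $W\in F$ and $Y\subseteq W\subseteq X$. Since $Y$ is a component, $Y=W\in F$.

Finally, each component of a finite union of such sets $X$ is a component of one of them. ∎

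### A.2 On making forced steps invisible

An encoding may insert administrative steps that offer no choice. For the search for proofs, these can be disregarded.

Define $\mathcal T^*(\sigma)$ by placing a new AND node above the root of $\mathcal T_{\mathrm{prf}}(\sigma)$ and then splicing out all forced steps. That is, each OR node with exactly one child is removed together with that child, and the premises of the child are attached to the AND node above.

**Proposition A.1.** For the three calculi, $\mathcal T^*(\sigma)$ is well defined and finitely branching. Isomorphism of these trees is 2EXPTIME-complete, and embeddability is $\Pi^0_1$-complete.

*Proof.* If an OR node of $\mathcal T_{\mathrm{prf}}(\sigma)$ has a single child, every proof of its sequent starts with that step. So the least height of a proof, counted in steps, is smaller for each premise than for the sequent. By the least fixed point computation in Lemma 3.1, these heights are at most $2^{O(n)}$. Each connected part that is spliced out therefore has depth $2^{O(n)}$ and size $2^{2^{O(n)}}$.

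Refine the states of Lemma 3.1 to record $\min(n_L,2)$ for each $L\in\Lambda$. A state then determines whether there is exactly one step. So the parts spliced out can be computed from the states, in doubly exponential time.

After splicing, each premise of an AND node is described by a state and an update with entries at most $2^{O(n)}$. Merge premises with the same description into one edge, whose constant weight is their number. This gives a polynomial system for $\mathcal T^*(\sigma)$ of dimension at most $n$ and width $2^{O(n^2)}$. Theorem 4.2 gives the upper bound for isomorphism, and König's lemma gives the one for embeddability.

In Lemma 5.1 every atom is declared twice, so no step is forced. Both lower bounds therefore persist. ∎
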